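# An Exact Convergence Criterion for Serial-Parallel ADMM with Stage-wise Penalties on Sparsely Coupled Multi-Block Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The direct extension of the alternating direction method of multipliers (ADMM) may diverge once a constraint couples three blocks. We study any number of blocks under any coupling pattern, which records the blocks that occur in each group of constraints. The blocks are updated in successive stages, in parallel within a stage. Each stage has its own constant penalty, and after each stage every constraint group updates its multiplier with its own constant step size. We determine exactly when these parameters can be chosen so that the method converges on every convex problem with the given pattern, full column rank blocks and a KKT point. Each group must meet at most four stages, a linear system determined by the pattern must have a suitably nonconstant solution, and the proximal coefficient must exceed an explicit threshold. In that case we construct parameters, with a small total dual step, that give global convergence and an ergodic $O(1/T)$ rate. Otherwise every choice diverges on a strongly convex quadratic problem. In particular, if each constraint couples at most three blocks, the fully serial method converges for suitable parameters, for any number of blocks and in any order, without proximal terms or correction steps. Here three cannot be replaced by four.

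**Keywords** Convex programming; Alternating direction method of multipliers; Multiple blocks; Coupling pattern; Necessary and sufficient condition

**AMS subject classifications** 65K10; 90C25

## 1 Introduction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I$ for an identity matrix and $\mathbf 1$ for a vector of ones. The symbol $[P]$ equals one if the statement $P$ is true and zero otherwise.

Consider the separable convex program

$$
\min\ f(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i\in I_e}A_{ei}x_i=b_e,\quad e\in\mathcal E, \tag{1.1}
$$

where the $f_i$ are closed proper convex functions, into which any set constraints are absorbed. Each $e$ in the finite set $\mathcal E$ labels a *group* of equations. The nonempty sets $I_e$ cover $\{1,\dots,m\}$ and form the *coupling pattern*. We put $A_{ei}=0$ for $i\notin I_e$, stack the matrices $A_{ei}$ into $A_i$, and abbreviate the constraints as $Ax=b$.

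An *instance* of the pattern is a problem (1.1), of any dimensions, in which every $A_i$ has full column rank and a KKT point $w^*=(x^*,\lambda^*)$ exists:

$$
A_i^T\lambda^*\in\partial f_i(x_i^*)\quad(i=1,\dots,m),\qquad Ax^*=b .
$$

Many models have numerous blocks but few blocks in each constraint. A state equation in optimal control links two states and one control, and a difference constraint on a graph links two nodes and one edge variable.

The ADMM [5] works with the augmented Lagrangian

$$
\mathcal L_\beta(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2 .
$$

Its direct extension minimizes $\mathcal L_\beta$ over $x_1,\dots,x_m$ in turn and then updates $\lambda$. Chen et al. [3] showed that this can diverge for $m=3$. Xu and Wang [15] recently showed that no interval of small dual steps works for all three-block problems.

Convergence can be recovered by strong convexity [6, 12], by error bounds with a problem-dependent dual step [9], by correction steps [8], or by giving up the latest values of the other blocks [4, 16]. For consensus constraints, which couple only two blocks each, serial methods were studied in [11, 14].

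Bai, Li and Zhang [1] combined two further devices for three blocks. They update the first two blocks in parallel with proximal terms. Following the symmetric ADMM [7], they also update the multiplier both before and after the third block. Bai et al. [2] extended this to two parallel groups of blocks. These schemes have two stages, which leaves a basic question: **for which coupling patterns, and which arrangements of serial and parallel updates, can intermediate multiplier updates make the ADMM convergent?**

To answer it, let a *schedule* be an ordered partition $B_1,\dots,B_L$ of the blocks into stages, and let $l_i$ be the stage of block $i$. Let $x^{k,l}$ consist of the blocks $x_i^{k+1}$ with $l_i\le l$ and the blocks $x_i^k$ with $l_i>l$. Put

$$
J_e=\{l_i\mid i\in I_e\},\qquad p=\max_{e,l}|I_e\cap B_l| .
$$

Starting from $\lambda^{k,0}=\lambda^k$, one iteration performs, for $l=1,\dots,L$,

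$$
\begin{cases}
x_i^{k+1}=\arg\min\limits_{x_i}\Big\{\mathcal L_{\beta_i}\big(x_i,x_{-i}^{k,l-1},\lambda^{k,l-1}\big)+\dfrac{\sigma\beta_i}{2}\|A_i(x_i-x_i^k)\|^2\Big\},& i\in B_l,\\[3mm]
\lambda_e^{k,l}=\lambda_e^{k,l-1}-\tau_{el}\Big(\sum\limits_{i\in I_e}A_{ei}x_i^{k,l}-b_e\Big),& e\in\mathcal E,
\end{cases}\tag{1.2}
$$

and sets $\lambda^{k+1}=\lambda^{k,L}$. Here $x_{-i}$ denotes the blocks other than $x_i$. We assume $\sigma>-1$, so each subproblem has a unique solution. By *parameters* we mean:

- penalties $\beta_i>0$ that are equal within each stage;
- real step sizes $\tau_{el}$, zero for $l\notin J_e$, with $\gamma_e:=\sum_l\tau_{el}>0$.

The method of [1] has one group, the stages $\{1,2\},\{3\}$ and a common penalty. Negative steps are already allowed in [1, 7], and a different penalty in the last stage appears in the scheme (2.14) of [1]. Both freedoms are essential below.

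**Theorem 1.1** *Let a coupling pattern, a schedule and $\sigma>-1$ be given. The following are equivalent.*

*(i) There are parameters such that, for every instance and every starting point, the sequence $w^k=(x^k,\lambda^k)$ generated by (1.2) converges to a KKT point, and the objective error and constraint violation of its ergodic averages are $O(1/T)$.*

*(ii) There are parameters such that $\{x^k\}$ is bounded for every instance with a strongly convex quadratic objective and every starting point.*

*(iii) The following three conditions hold:*

- **(C1)** $\sigma>p/2-1$;
- **(C2)** $|J_e|\le4$ *for every $e$;*
- **(C3)** *some $z\in\mathbb R^L$ is nonconstant on every $J_e$ with $|J_e|\ge3$ and satisfies*
$$
z_{l}-z_{l'}+z_{l''}-z_{l'''}=0\qquad\text{whenever }J_e=\{l<l'<l''<l'''\}.
$$

The paper makes three contributions. First, Theorem 1.1 decides the question above for every pattern and schedule. Second, it gives convergent, fully serial methods with unmodified subproblems for arbitrarily many blocks. These cover all patterns with at most three blocks per constraint and all banded patterns of width four. Third, we show that some patterns with four blocks per constraint admit no convergent serial method, even if the penalties may also depend on the constraint group.

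Several ingredients have precedents. The asymmetry of the Gauss-Seidel sweep is a recognized source of difficulty; see e.g. [10]. Symmetry up to a term $\mathbf 1C^T$ is used by Xu [16] to design mixing weights. Combining a small dual step with the descent of the augmented Lagrangian goes back to Hong and Luo [9], and function-value gaps enter the Lyapunov function in [13]. For a single stage, (C1) is the small-step limit of the sufficient condition in [4]. What is added here is that unequal penalties and intermediate steps cancel the asymmetry group by group, while all groups share one set of Lyapunov weights.

Section 2 rewrites (1.2) group by group and introduces a balance condition on the parameters. Section 3 proves Theorem 1.1. Section 4 treats special patterns and group-dependent penalties, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Group-wise reformulation of (1.2)

Fix a KKT point and a group $e$. We drop the index $e$ from quantities attached to this group. For a tuple of vectors $a=(a_i)_{i\in I_e}$, a vector $c\in\mathbb R^{I_e}$ and a real matrix $X$, write

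$$
c\cdot a=\sum_i c_ia_i,\qquad (Xa)_i=\sum_jX_{ij}a_j,\qquad \|a\|_X^2=\langle a,Xa\rangle .
$$

With an arbitrary constant $t_0$, define for $i,j\in I_e$

$$
t_i=t_0+\sum_{l<l_i}\tau_{l},\qquad K_{ij}=(1+\sigma)\beta_i[i=j]+(t_j-t_i-\beta_i)[l_j\ge l_i]. \tag{2.1}
$$

Conversely, any $\gamma>0$ and any vector $t$ that is constant on stages arise from some step sizes. Take the successive differences of $t$, and choose the last step so that the sum is $\gamma$. Finally, put

$$
a_i^k=A_{ei}(x_i^k-x_i^*),\quad v=a^{k+1}-a^k,\quad r^k=\mathbf 1\cdot a^k,\quad \mu^k=\lambda_e^k-(t-t_0\mathbf 1)\cdot a^k .
$$

Thus $r^k$ is the residual of the group.

**Lemma 2.1** *The iteration (1.2) is equivalent to*

$$
u_i^{k+1}:=\sum_{e:\,i\in I_e}A_{ei}^Ty_{ei}\in\partial f_i(x_i^{k+1})\quad\text{for all }i,\qquad \mu^{k+1}=\mu^k-\gamma r^{k+1}\quad\text{for all groups},
$$

*where, in each group,*

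$$
y_i=\mu^k+\sum_j(t_j-t_i)a_j^{k+1}-\beta_ir^{k+1}-(Kv)_i. \tag{2.2}
$$

**Proof** Nothing in the statement depends on $t_0$, so let $t_0=0$. After stage $l$ the residual is $r^{k,l}=r^{k+1}-\sum_{l_j>l}v_j$. The optimality condition for block $i$ is the stated inclusion with

$$
y_i=\lambda_e^{k,l_i-1}-\beta_i\big(r^{k,l_i-1}+(1+\sigma)v_i\big). \tag{2.3}
$$

Summing the multiplier updates gives

$$
\lambda_e^{k,l_i-1}=\lambda_e^k-t_ir^{k+1}+\sum_{l_j<l_i}t_jv_j+t_i\sum_{l_j\ge l_i}v_j,\qquad
\lambda_e^{k+1}=\lambda_e^k-\gamma r^{k+1}+t\cdot v .
$$

The second formula is the recursion for $\mu^k$. Substituting the first formula and $\lambda_e^k=\mu^k+t\cdot a^{k+1}-t\cdot v$ into (2.3) gives (2.2). ■

### 2.2 A balance condition

The *circulation* of a matrix $X$ on three distinct indices $i,j,n$ is

$$
X_{ij}+X_{jn}+X_{ni}-X_{ji}-X_{nj}-X_{in}.
$$

It vanishes for symmetric matrices and for matrices of the form $c\mathbf 1^T$ or $\mathbf 1c^T$. Conversely, if all circulations of $X$ vanish, then

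$$
X=S+\mathbf 1C^T\quad\text{with }S=S^T. \tag{2.4}
$$

Indeed, one may take $C_j=X_{i_0j}-X_{ji_0}$ for a fixed index $i_0$.

Let $D(i,j,n)$ be the determinant with rows $(1,t_i,\beta_i)$, $(1,t_j,\beta_j)$, $(1,t_n,\beta_n)$. We call a group *balanced* if

$$
\gamma\beta_j+D(i,j,n)=0\qquad\text{for all }i,j,n\in I_e\text{ with }l_i<l_j<l_n. \tag{2.5}
$$

**Lemma 2.2** *A group is balanced if and only if all circulations of $X=K-t\beta^T/\gamma$ vanish.*

**Proof** The difference $X_{ij}-X_{ji}$ depends only on $l_i$ and $l_j$, and it is zero if $l_i=l_j$. Hence the circulation vanishes when two of the three blocks share a stage.

For $l_i<l_j$ we have $K_{ij}-K_{ji}=t_j-t_i-\beta_i$. So for $l_i<l_j<l_n$ the circulation of $K$ is $-\beta_j$. That of $t\beta^T$ is $D(i,j,n)$. ■

**Lemma 2.3** *Let $q=|J_e|$, and let $\beta_1,\dots,\beta_q$ be the penalties of the stages in $J_e$, in their order. Given $\gamma>0$, the system (2.5) has a solution $t$ that is constant on stages if and only if one of the following holds:*

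*(a) $q\le2$;*

*(b) $q=3$ and $\beta$ is nonconstant;*

*(c) $q=4$, $\beta$ is nonconstant and $\beta_1\beta_3=\beta_2\beta_4$.*

*In cases (b) and (c) there is a solution with $|t_i|\le3\gamma\beta_{\max}/(\beta_{\max}-\beta_{\min})$.*

**Proof** For $q\le2$ there is no equation. For $q\ge3$, a constant $\beta$ gives $D=0$, which violates (2.5).

For four stages, expanding two determinants with a repeated column gives

$$
\begin{aligned}
D(2,3,4)-D(1,3,4)+D(1,2,4)-D(1,2,3)&=0,\\
\beta_1D(2,3,4)-\beta_2D(1,3,4)+\beta_3D(1,2,4)-\beta_4D(1,2,3)&=0 .
\end{aligned}\tag{2.6}
$$

Under (2.5) the second identity becomes $\beta_1\beta_3=\beta_2\beta_4$. If $q\ge5$, applying this to the four-element subsets of the first five stages gives

$$
\beta_1\beta_3=\beta_2\beta_4=\beta_3\beta_5=\beta_1\beta_4=\beta_2\beta_5 .
$$

Then $\beta_1=\dots=\beta_5$, which is impossible. This proves necessity.

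For sufficiency, put $t_1=0$, $t'=(t_2,\dots,t_q)$ and $d=(\beta_2-\beta_1,\dots,\beta_q-\beta_1)\ne0$. In case (b), (2.5) reads $\det(t',d)=-\gamma\beta_2$, which has a solution of norm $\gamma\beta_2/\|d\|$.

In case (c), the first identity in (2.6) makes the equation for $(2,3,4)$ redundant. The other three read

$$
t'\times d=-\gamma(\beta_3,-\beta_2,\beta_2).
$$

The right side is orthogonal to $d$ because $\beta_1\beta_3=\beta_2\beta_4$. Hence there is a solution of norm at most $\sqrt3\,\gamma\beta_{\max}/\|d\|$. The stated bound follows from $\beta_{\max}-\beta_{\min}\le\sqrt2\,\|d\|$. ■

**Remark 2.1** For three stages, (2.5) is the single equation $\beta_1\tau_2+\beta_2\tau_3+\beta_3\tau_1=0$. Since $\tau_1+\tau_2+\tau_3>0$, it requires both unequal penalties and a negative step.

## 3 Convergence analysis of ADMM (1.2)

Sections 3.1–3.3 prove that (iii) implies (i) in Theorem 1.1. Clearly (i) implies (ii). Section 3.4 proves that (ii) implies (iii).

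### 3.1 A basic inequality

In this subsection we assume that every group is balanced, that all $\gamma_e$ equal one number $\gamma$, and that all $\beta_i\ge1/2$. The weights

$$
\alpha_i=(\beta_i-\tfrac12)/\gamma\ \ge 0
$$

then do not depend on the group. By Lemma 2.2 and (2.4), in each group we can choose a decomposition

$$
K-t\alpha^T=S+\mathbf 1C^T,\qquad S=S^T. \tag{3.1}
$$

With $\Lambda=\operatorname{diag}(\alpha)$ and $g=C+\Lambda(\beta+t)$, define

$$
H=S-\gamma\alpha\alpha^T,\qquad
G=\begin{bmatrix}1-\gamma& g^T\\ g& S+\Lambda K+K^T\Lambda\end{bmatrix}. \tag{3.2}
$$

These matrices do not depend on the data of the instance. For an arbitrary multiplier $\lambda$, put

$$
\Phi_e^k(\lambda)=\frac1\gamma\|\mu^k-\lambda_e-\gamma\,\alpha\cdot a^k\|^2+\|a^k\|_H^2 .
$$

**Lemma 3.1** *In each group,*

$$
2\sum_{i\in I_e}\langle a_i^{k+1}+\alpha_iv_i,\ y_i-\lambda_e\rangle=\Phi_e^k(\lambda)-\Phi_e^{k+1}(\lambda)-\|(r^{k+1},v)\|_G^2. \tag{3.3}
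$$

**Proof** Write $a=a^k$, $a^+=a^{k+1}$, $r=r^{k+1}$, $\mu=\mu^k-\lambda_e$ and $\mu^+=\mu-\gamma r$. Since the matrix $(t_j-t_i)$ is skew-symmetric, (2.2) gives

$$
\begin{aligned}
\sum_i\langle a_i^+,y_i-\lambda_e\rangle&=\langle r,\mu\rangle-\langle\beta\cdot a^+,r\rangle-\langle a^+,Kv\rangle,\\
\sum_i\alpha_i\langle v_i,y_i-\lambda_e\rangle&=\langle\alpha\cdot v,\mu\rangle+\langle a^+,t\alpha^Tv\rangle-\langle(\Lambda(\beta+t))\cdot v,r\rangle-\langle v,\Lambda Kv\rangle .
\end{aligned}
$$

Add these, and use $\beta=\frac12\mathbf 1+\gamma\alpha$ and (3.1). The sum is

$$
\langle r,\mu\rangle-\tfrac12\|r\|^2+\langle\alpha\cdot a^+,\mu^+\rangle-\langle\alpha\cdot a,\mu\rangle-\langle a^+,Sv\rangle-\langle g\cdot v,r\rangle-\langle v,\Lambda Kv\rangle .
$$

Now insert

$$
2\langle r,\mu\rangle=\frac{\|\mu\|^2-\|\mu^+\|^2}{\gamma}+\gamma\|r\|^2,\qquad
2\langle a^+,Sv\rangle=\|a^+\|_S^2-\|a\|_S^2+\|v\|_S^2 .
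$$

Because $\Phi_e^k(\lambda)=\|\mu\|^2/\gamma-2\langle\alpha\cdot a,\mu\rangle+\|a\|_S^2$, we obtain (3.3). ■

For $k\ge1$ define

$$
F_i^k(\lambda)=f_i(x_i^k)-f_i(x_i^*)-\langle\lambda,A_i(x_i^k-x_i^*)\rangle,\qquad
E^k(\lambda)=2\sum_i\alpha_iF_i^k(\lambda)+\sum_e\Phi_e^k(\lambda).
$$

**Theorem 3.1** *Under the assumptions of this subsection, for every $\lambda$ and every $k\ge1$,*

$$
2\big(f(x^{k+1})-f(x^*)-\langle\lambda,Ax^{k+1}-b\rangle\big)+\sum_e\|(r_e^{k+1},v_e)\|_{G_e}^2\le E^k(\lambda)-E^{k+1}(\lambda). \tag{3.4}
$$

**Proof** Apply the subgradient inequality for $u_i^{k+1}$ at $x_i^*$ with weight one, and at $x_i^k$ with weight $\alpha_i$. This gives

$$
F_i^{k+1}(\lambda)+\alpha_i\big(F_i^{k+1}(\lambda)-F_i^k(\lambda)\big)\le\sum_{e:\,i\in I_e}\langle a_{ei}^{k+1}+\alpha_iv_{ei},\ y_{ei}-\lambda_e\rangle .
$$

Sum over $i$ and apply Lemma 3.1 to each group. ■

### 3.2 Positive definiteness of $H$ and $G$

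Assume (C1)–(C3), and let $\vartheta=1+\sigma-p/2>0$. For small $h>0$ take

$$
\beta_i=\exp(hz_{l_i}),\qquad \gamma_e=h^2,\qquad t=h\eta-\tfrac32(\beta-\mathbf 1)\quad\text{in each group}. \tag{3.5}
$$

Here $\eta=0$ if $|J_e|\le2$. Otherwise $h\eta$ is the solution of (2.5) given by Lemma 2.3, which applies by (C2) and (C3). Adding multiples of $\beta$ and $\mathbf 1$ to $t$ does not change $D$, so every group is balanced.

For $|J_e|\ge3$, Lemma 2.3 also gives

$$
\limsup_{h\to0}|\eta_i|\le\frac{3}{\max_{J_e}z-\min_{J_e}z}.
$$

Condition (C3) is preserved when $z$ is multiplied by a large constant. Since $|I_e|\le4p$, we may therefore scale $z$ so that, in every group,

$$
\|\eta\|^2\le\vartheta/2\qquad\text{for all small }h. \tag{3.6}
$$

**Lemma 3.2** *For the parameters (3.5)–(3.6) and all sufficiently small $h>0$, the decomposition (3.1) can be chosen so that $H$ and $G$ are positive definite in every group.*

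**Proof** Put $\zeta=(\beta-\mathbf 1)/h$ and $\theta=t/h=\eta-\frac32\zeta$. Both stay bounded as $h\to0$, and

$$
\alpha=\frac{\mathbf 1}{2h^2}+\frac{\zeta}{h}.
$$

Let $R_{ij}=[l_i=l_j]$, so that $R\preceq pI$. By (2.1),

$$
\tfrac12(K+K^T)+\tfrac12\mathbf 1\mathbf 1^T=(1+\sigma)I-\tfrac12R+O(h)\succeq(\vartheta-O(h))I. \tag{3.7}
$$

The matrix $K-\theta\zeta^T=K-t\beta^T/\gamma+\theta\mathbf 1^T/h$ is bounded and has zero circulations. By the construction in (2.4), it equals $S_1+\mathbf 1C_1^T$ with $S_1$ symmetric and $S_1,C_1$ bounded. Then (3.1) holds with

$$
S=S_1-\frac{\theta\mathbf 1^T+\mathbf 1\theta^T}{2h}+\frac{\mathbf 1\mathbf 1^T}{2h^2},\qquad
C=C_1+\frac{\theta}{2h}-\frac{\mathbf 1}{2h^2}.
$$

**(The matrix $G$)** We have

$$
\Lambda(\beta+t)=\frac{\mathbf 1}{2h^2}+\frac{3\zeta+\theta}{2h}+O(1),
$$

and hence $hg=\theta+\frac32\zeta+O(h)=\eta+O(h)$. By (3.6) and (3.7),

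$$
h^2\Big(S+\Lambda K+K^T\Lambda-\frac{gg^T}{1-\gamma}\Big)
=\tfrac12\mathbf 1\mathbf 1^T+\tfrac12(K+K^T)-\eta\eta^T+O(h)\succeq\Big(\frac\vartheta2-O(h)\Big)I .
$$

So the Schur complement of $1-\gamma$ in $G$ is positive definite for small $h$, and $G\succ0$.

**(The matrix $H$)** For $\xi\in\mathbb R^{I_e}$ put $\rho=\mathbf 1^T\xi/(2h)$. Then

$$
\begin{aligned}
\xi^TH\xi&=\xi^TS_1\xi-2\rho\,\theta^T\xi+2\rho^2-(\rho+\zeta^T\xi)^2,\\
\xi^TS_1\xi&=\xi^TK\xi-(\theta^T\xi)(\zeta^T\xi)-2h\rho\,C_1^T\xi .
\end{aligned}
$$

Use (3.7), complete the square in $\rho$, and substitute $\theta=\eta-\frac32\zeta$. This yields

$$
\xi^TH\xi\ge\vartheta\|\xi\|^2-(\eta^T\xi)^2+\tfrac14(\zeta^T\xi)^2+\big(\rho-(\theta+\zeta)^T\xi\big)^2-O(h)\big(\|\xi\|^2+\rho^2\big).
$$

By (3.6) and the boundedness of $\theta+\zeta$, the first four terms are together at least $c(\|\xi\|^2+\rho^2)$, with $c>0$ independent of $h$. Hence $H\succ0$ for small $h$. ■

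### 3.3 Global convergence and ergodic rate

**Theorem 3.2** *Assume (C1)–(C3), and take the parameters (3.5)–(3.6) with $h$ sufficiently small. For every instance and every starting point, $\{w^k\}$ converges to a KKT point. Moreover, $\bar x_T=\frac1T\sum_{k=1}^Tx^{k+1}$ satisfies*

$$
|f(\bar x_T)-f(x^*)|+\|A\bar x_T-b\|=O(1/T).
$$

*The admissible range of $h$ does not depend on the instance.*

**Proof** For small $h$, Theorem 3.1 and Lemma 3.2 apply. The KKT conditions give $F_i^k(\lambda^*)\ge0$. Since each $H_e\succ0$ and each $A_i$ has full column rank, $\sum_e\Phi_e^k(\lambda^*)$ is a positive definite quadratic form in $w^k-w^*$. Thus, for some $c>0$,

$$
E^k(\lambda^*)\ge c\|w^k-w^*\|^2. \tag{3.8}
$$

Take $\lambda=\lambda^*$ in (3.4). Then $E^k(\lambda^*)$ is nonincreasing, $\{w^k\}$ is bounded, and all $r_e^{k+1}$ and $v_e$ tend to zero. By (2.3) and the multiplier updates, $u_i^k-A_i^T\lambda^k\to0$. The graph of $\partial f_i$ is closed, so every accumulation point $w^\infty$ is a KKT point.

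Now choose $w^*=w^\infty$ in the definition of $E^k$. Along a subsequence converging to $w^\infty$,

$$
0\le F_i^k(\lambda^\infty)\le\langle u_i^k-A_i^T\lambda^\infty,\ x_i^k-x_i^\infty\rangle\to0 .
$$

Hence $E^k(\lambda^\infty)\to0$ along this subsequence, and by monotonicity along the whole sequence. By (3.8), $w^k\to w^\infty$.

For the rate, let $\varrho=\|\lambda^*\|+1$. The difference $E^k(\lambda)-E^k(\lambda^*)$ is a polynomial in $(w^k,\lambda)$. So $E^k(\lambda)$ is bounded uniformly over $k\ge1$ and $\|\lambda\|\le\varrho$. Sum (3.4) over $k=1,\dots,T$, use the convexity of $f$, and maximize over $\|\lambda\|\le\varrho$. For some constant $c'$,

$$
f(\bar x_T)-f(x^*)+\varrho\|A\bar x_T-b\|\le c'/T .
$$

Together with $f(\bar x_T)-f(x^*)\ge-\|\lambda^*\|\,\|A\bar x_T-b\|$, this proves the rate. ■

### 3.4 Necessity of (C1)–(C3)

Now let the parameters be arbitrary. Call them *unstable* if $\{x^k\}$ is unbounded for some strongly convex quadratic instance and some starting point.

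Our examples have scalar blocks, $b=0$ and $f(x)=\frac12x^TQx$ with $Q\succeq0$ diagonal, so we take $w^*=0$. Each example specifies only a few blocks and rows. Every other block $i$ receives a separate row $x_i=0$ in a group containing it, and a group with no rows receives a zero row. These additions decouple from the rest and are ignored below.

For complex $\delta\ne0$ define

$$
M^e(\delta)=\frac\gamma\delta\mathbf 1\mathbf 1^T+(\beta+t-\gamma\mathbf 1)\mathbf 1^T-\mathbf 1t^T+\delta K,\qquad
M_{ij}(\delta)=\sum_eM^e_{ij}(\delta)A_{ei}^TA_{ej}. \tag{3.9}
$$

**Lemma 3.3** *If $\det(Q+M(\delta))=0$ for some $\delta$ with $|1-\delta|<1$, then the parameters are unstable.*

**Proof** For $l_j\ge l_i$ we have $M^e_{ij}(1)=(1+\sigma)\beta_i[i=j]$. With the blocks ordered by stage, $Q+M(1)$ is therefore triangular with positive diagonal. So the determinant is not identically zero, and $\delta=1$ is never a root. By Hurwitz's theorem, a root in the disc persists when a small positive multiple of $I$ is added to $Q$. We may thus assume $Q\succ0$.

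Let $(Q+M(\delta))x=0$ with $x\ne0$, and put

$$
x^k=(1-\delta)^{-k}x,\qquad \mu_e^k=-\frac{\gamma_e}{\delta}r_e^k .
$$

Then $v=\delta a^{k+1}$ and $\mu^{k+1}=\mu^k-\gamma r^{k+1}$, and (2.2) becomes $y=-M^e(\delta)a^{k+1}$. Hence $u^{k+1}=Qx^{k+1}$. By Lemma 2.1 the real and imaginary parts are trajectories of (1.2), and at least one of them has unbounded $\{x^k\}$. ■

To find roots near $\delta=0$, we factor (3.9) as

$$
M^e(\delta)=\frac\gamma\delta(\mathbf 1+\delta\phi)(\mathbf 1+\delta\psi)^T+\delta N^e,
$$

where

$$
\phi=\frac{\beta+t}{\gamma}-\mathbf 1,\qquad \psi=-\frac t\gamma,\qquad N^e=K+\phi t^T .
$$

The matrix $N^e$ has the same circulations as $K-t\beta^T/\gamma$. Let $A'_{ei}=\phi_{ei}A_{ei}$, $A''_{ei}=\psi_{ei}A_{ei}$, $N_{ij}=\sum_eN^e_{ij}A_{ei}^TA_{ej}$ and $\Gamma=\operatorname{diag}(\gamma_eI)$.

**Lemma 3.4** *Consider data $A=A^0+\varepsilon A^1$ and $Q=\varepsilon Q^0$, where $A^0$ has no zero column, and evaluate $A',A'',N$ at $\varepsilon=0$. Let $\pi(s)$ be the determinant of the bilinear form*

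$$
\mathcal M_1(s)=\begin{bmatrix}Q^0+sN&(A^1+sA')^T\\-(A^1+sA'')&s\Gamma^{-1}\end{bmatrix}
$$

*restricted to $\mathcal N=\ker A^0\times\ker (A^0)^T$. If $\pi\not\equiv0$ and $\pi$ has a root with positive real part, then the parameters are unstable.*

**Proof** For each $\varepsilon$, the matrix $Q+M(\delta)$ is the Schur complement of the lower right block in

$$
\mathcal M=\begin{bmatrix}Q+\delta N&(A+\delta A')^T\\-(A+\delta A'')&\delta\Gamma^{-1}\end{bmatrix}.
$$

For $\delta=\varepsilon s$ we have $\mathcal M=\mathcal M_0+\varepsilon\mathcal M_1(s)+O(\varepsilon^2)$. Here $\mathcal M_0$ is skew-symmetric with kernel $\mathcal N$, so it is invertible on $\mathcal N^\perp$. Therefore $\varepsilon^{-\dim\mathcal N}\det\mathcal M$ converges, locally uniformly in $s$, to a nonzero multiple of $\pi(s)$.

By Hurwitz's theorem, $\det\mathcal M$ has roots $s_\varepsilon$ tending to the given root of $\pi$. For small $\varepsilon>0$ we have $|1-\varepsilon s_\varepsilon|<1$, and Lemma 3.3 applies. ■

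We also need an elementary fact. If a real polynomial $1+c_1s+c_2s^2+c_3s^3$ has no root with positive real part, then it equals $(1+d_1s)(1+d_2s+d_3s^2)$ with all $d_j\ge0$. Consequently

$$
c_1\ge0,\qquad c_1c_2-c_3=d_1^2d_2+d_1d_2^2+d_2d_3\ge0. \tag{3.10}
$$

**Theorem 3.3** *The parameters are unstable if $\sigma\le p/2-1$ or if some group is not balanced.*

**Proof** **(Case I)** Let $\sigma\le p/2-1$. Take $p$ blocks that share a group and a stage, with penalty $\beta$. Use the single row $\sum_ix_i=0$ and $Q=0$. Then $\mathbf 1$ is an eigenvector of $M(\delta)$ with eigenvalue

$$
p\gamma(1/\delta-1)+p\beta(1-\delta)+(1+\sigma)\beta\delta .
$$

This is positive at $\delta=1$ and negative at $\delta=2$, so Lemma 3.3 applies.

**(Case II)** Let group $e$ be unbalanced. By Lemma 2.2, $N^e$ has a nonzero circulation on some three blocks. On these blocks use two rows of group $e$, with columns $A_{ei}=(1,\varepsilon\ell_i)^T$.

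Then $\ker A^0=Z=\{\xi\in\mathbb R^3\mid\mathbf 1^T\xi=0\}$, and $\ker(A^0)^T$ is the second coordinate axis. At $\varepsilon=0$ the second rows of $A'$ and $A''$ vanish. Up to a nonzero factor,

$$
\pi(s)=s\det\big(Q^0+sN^e+\gamma\ell\ell^T/s\big)\big|_Z .
$$

The nonzero circulation means that the skew part of $N^e$ does not vanish on $Z$.

Choose a basis $\xi^1,\xi^2$ of $Z$ that is orthogonal for the symmetric part of $N^e$, with $\xi^1$ one of $(1,-1,0)$, $(0,1,-1)$, $(1,0,-1)$. This is possible: if the symmetric form is nonzero on one of these vectors, take it and its orthogonal complement, and otherwise the form vanishes on $Z$.

Let $n$ be the index with $\xi^1_n=0$. Then $\xi_n^2\ne0$. Let $Q^0$ have the single nonzero entry $Q^0_{nn}=(\xi^2_n)^{-2}$, and choose $\ell$ with $\sqrt\gamma\,\ell^T\xi^1=1$ and $\ell^T\xi^2=0$. In this basis, for some real $\nu_1,\nu_2$ and $\kappa\ne0$,

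$$
\pi(s)=s\det\begin{bmatrix}\nu_1s+1/s&\kappa s\\-\kappa s&\nu_2s+1\end{bmatrix}
=1+\nu_2s+\nu_1s^2+(\nu_1\nu_2+\kappa^2)s^3 .
$$

Here $c_1c_2-c_3=-\kappa^2<0$. By (3.10), $\pi$ has a root with positive real part, and Lemma 3.4 applies. ■

**Proof of Theorem 1.1** Theorem 3.2 shows that (iii) implies (i), and (i) implies (ii). If (ii) holds, Theorem 3.3 gives (C1) and shows that every group is balanced. Lemma 2.3 then gives (C2), and it gives (C3) with $z_{l_i}=\log\beta_i$. ■

**Remark 3.1** When (iii) fails, it does not help to let the parameters depend on the constraint matrices. Take the fixed constraints $\sum_{i\in I_e}\tilde x_{ei}=0$ in $\mathbb R^{m+2}$, with blocks $\tilde x_i=(\tilde x_{ei})_{e:\,i\in I_e}$. After padding with zero rows, each example above is reproduced on these constraints by $\tilde f_i(A_ix_i)=f_i(x_i)$, with $\tilde f_i=+\infty$ off the range of $A_i$.

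## 4 Special patterns and an extension

### 4.1 Consequences of the criterion

Condition (C3) can be checked by linear algebra. The solutions of its equations form a vector space, which is not a finite union of proper subspaces. So it suffices to find, separately for each group with $|J_e|\ge3$, a solution that is nonconstant on $J_e$.

We call (1.2) *direct* if every stage is a single block and $\sigma=0$. Each subproblem is then an exact minimization of an augmented Lagrangian at the latest values of all other blocks, and (C1) holds because $p=1$.

**Corollary 4.1** *Suppose that $|I_e|\le3$ for all $e$. For any number of blocks and any order, there are parameters for which the direct scheme converges on every instance, with the ergodic rate $O(1/T)$. If each block belongs to at most $\Delta$ groups, the parameter values can be taken from a finite set that depends only on $\Delta$.*

**Proof** Color the blocks with integers so that no three-block group has a single color, and let $z$ be the coloring. Then (C1)–(C3) hold.

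In a greedy coloring each group forbids at most one color for the next block, so $\Delta+1$ colors suffice. The steps of a group and its matrices $H,G$ depend only on $h$, the scaling of $z$ and the ordered colors of its blocks. There are finitely many such color sequences, so one scaling and one $h$ serve for all of them. ■

**Corollary 4.2** *Suppose that each $I_e$ consists of at most four consecutive blocks. Then there are parameters for which the direct scheme in the natural order converges on every instance, with the ergodic rate $O(1/T)$. Two penalty values, independent of $m$, suffice.*

**Proof** The vector $z=(0,0,1,1,0,0,1,1,\dots)$ satisfies (C3), and again only finitely many types of groups occur. ■

**Remark 4.1** If a single group contains all blocks, the criterion reduces to $L\le4$ and $\sigma>p/2-1$. The smallest threshold over all schedules is therefore $\lceil m/4\rceil/2-1$. For comparison, [1] assumes $\sigma>m-2$, although it allows much larger dual steps than (3.5).

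With a common penalty, Lemma 2.3 and Theorem 3.3 allow at most two stages per group. Thus the two-stage structure of [1, 2] cannot be relaxed while the penalty stays common.

### 4.2 Penalties that depend on the group

The equations in (C3) link different groups through their shared penalties. One may try to remove this link by letting block $i$ use a separate penalty $\beta_{ei}>0$ for each group, in both quadratic terms of (1.2). Section 2 and the instability results of Section 3.4 use the penalties one group at a time, so they remain valid. However, a second obstruction appears.

**Lemma 4.1** *Let the schedule be serial, and let two groups $e,e'$ both contain the blocks $i$ and $j$. The parameters are unstable unless*

$$
\frac{\beta_{ei}-\beta_{ej}}{\gamma_e}=\frac{\beta_{e'i}-\beta_{e'j}}{\gamma_{e'}}. \tag{4.1}
$$

**Proof** Let $\kappa\ne0$ be the right side of (4.1) minus the left side. Take $Q^0=0$, the row $x_i-x_j=0$ in group $e$, and the row $(1-\varepsilon\kappa)x_i-x_j=0$ in group $e'$.

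The two kernels in Lemma 3.4 are spanned by $\xi=(1,1)^T$ and $\omega=(-1,1)^T$. We have $\omega^TA^1\xi=-\kappa$. Since $\phi+\psi=\beta/\gamma-\mathbf 1$, we also have $\omega^T(A'+A'')\xi=\kappa$. Hence, for some real $c$,

$$
\pi(s)=(\xi^TN\xi)(\omega^T\Gamma^{-1}\omega)s^2+(s\,\omega^TA'\xi-\kappa)(s\,\omega^TA''\xi-\kappa)=\kappa^2(1-s+cs^2).
$$

By (3.10), $\pi$ has a root with positive real part, and Lemma 3.4 applies. ■

**Theorem 4.1** *Let $m=5$, and let the sets $I_e$ be the five subsets of size four. For every serial order, every $\sigma>-1$, all penalties $\beta_{ei}>0$ and all steps with $\gamma_e>0$, the scheme has unbounded iterates on some strongly convex quadratic instance.*

**Proof** Suppose that the parameters are not unstable. By (4.1), the numbers $(\beta_{ei}-\beta_{ej})/\gamma_e$ do not depend on $e$. Any three blocks share a group, so these numbers have the form $z_i-z_j$ for some $z\in\mathbb R^5$. In every group, the penalties are thus ordered as the entries of $z$.

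By Theorem 3.3 and Lemma 2.3, the penalties in each group are nonconstant. Moreover, its two *pairs*, namely its first and third blocks and its second and fourth blocks, have equal products of penalties. This has two consequences within a group.

(a) If a largest and a smallest penalty lie in different pairs, then each pair consists of a largest and a smallest penalty.

(b) If the largest penalty occurs twice, the other two penalties are equal. The same holds for the smallest penalty.

Arrange the five blocks on a circle in their update order. Choose a block $i$ with maximal $z_i$ and a block $j$ with minimal $z_j$. Two of the other three blocks lie on the same arc between $i$ and $j$. In the group formed by these four blocks, $i$ and $j$ are neighbors on the circle, so they lie in different pairs. By (a), this group has two maximal and two minimal entries of $z$.

Replace one minimal block by the fifth block. By (b), the fifth block is minimal. Replacing a maximal block instead shows that it is maximal. This is impossible, since $z$ is nonconstant. ■

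Hence the bound of three blocks per constraint in Corollary 4.1 is sharp, even in this larger family of methods.

## 5 Conclusion and discussion

We have determined all coupling patterns, schedules and proximal coefficients for which the ADMM (1.2), with suitable constant parameters, converges on every instance. The deciding condition is the balance equation (2.5). If it fails in one group, three scalar variables and two equations already produce divergence. If it can be met in all groups and (C1) holds, then the parameters (3.5) give global convergence and an ergodic $O(1/T)$ rate for general convex objectives.

The criterion concerns all data with a given pattern, so particular matrices or objectives may permit more. Our parameters have a small total dual step, and we make no claim about practical speed. For a given balanced choice, the conditions $H\succ0$ and $G\succ0$ in (3.2) are small linear matrix inequalities in $(S,C)$, which could be used to search for larger steps.

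For group-dependent penalties and serial schedules, constraints with at most three blocks are always admissible, and constraints with five or more never are. We have not classified the patterns with four-block constraints in that larger family. Equations (2.5) and (4.1) are necessary conditions for them.
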